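\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\pin}{p_{in}}
\newcommand{\pout}{p_{out}}
\newcommand{\cE}{\mathcal E}

\title{Sparse Block Models and Mixtures of Personalized PageRank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Seed set expansion methods rank the nodes of a network by weighted sums of random walk landing probabilities. Kloumann, Ugander and Kleinberg showed that in a dense stochastic block model, and for a fixed number of steps, the weights that best separate the centroids of two communities are those of personalized PageRank. They left open what happens in sparse graphs. We settle this question for undirected block models at every average degree $d$ bounded away from the threshold for a giant component, and for every number of steps $K$. For two identical communities on $n$ nodes, the equivalence with PageRank holds if and only if $d\to\infty$, however slowly, and $K=o(\sqrt{nd})$. From a single seed the error then has exact order $d^{-1/2}+K/\sqrt{nd}$. When $d$ is bounded the equivalence is false, and we find the weights that replace it. They decay at the stretched exponential rate $\exp(-\Theta(k^{1/3}))$, and for degree-weighted seeds they define a mixture of personalized PageRanks whose random parameter has full support on $[-1,1]$. We extend the limit to any number of unequal blocks and determine when the mixture reduces to a single PageRank.
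\end{abstract}

\section{Introduction}

A common task in network analysis is to recover a community from a few of its members. The standard tools for this \emph{seed set expansion} problem start a random walk at the known members, record the probability $r_k^v$ that it is at node $v$ after $k$ steps, and rank nodes by a score $\sum_k w_kr_k^v$. Personalized PageRank takes $w_k=\alpha^k$, and the heat kernel method takes $w_k\propto t^k/k!$.

Kloumann, Ugander and Kleinberg \cite{KUK} proposed deriving the weights from a model. They regard $(r_1^v,\dots,r_K^v)$ as a feature vector and take $w$ to be the difference between the centroids of the two communities of a stochastic block model. Their main theorem says that this \emph{geometric discriminant} converges to personalized PageRank with $\alpha=(\pin-\pout)/(\pin+\pout)$. It assumes that $K$ and the edge probabilities are fixed, so that each node is adjacent to a constant fraction of the network. They note that their proof needs this density, and leave the sparse case open.

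Later work has reached degrees of logarithmic size. Avrachenkov, Kadavankandy and Litvak \cite{AKL} compared personalized PageRank with its mean-field value. Li, Chien and Milenkovic \cite{LCM} bounded the distance between landing probabilities of every length and their mean-field values when expected degrees are $\omega(\log n)$. Chen, Zhang and Rohe \cite{CZR} proved entrywise bounds in the degree-corrected model, and revisited the equivalence between PageRank and linear discriminants. These arguments rely on all degrees being close to their means, which fails below degree $\log n$. At bounded degree, Banerjee, Deka and Olvera-Cravioto \cite{BDO} used a local limit to analyze PageRank itself on a directed block model, and Ghandali \cite{Gha} compared PageRank with path counts discounted by $\alpha^k$. Our subject is the centroid difference of the landing probabilities themselves, on undirected graphs, where the walk can retrace its steps.

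We find that $\log n$ is not the threshold for the theorem of \cite{KUK}. The theorem holds as soon as the degree tends to infinity, even from one seed and even when the graph is disconnected. It holds for as many as $o(\sqrt{nd})$ steps, and neither condition can be weakened. At bounded degree the discriminant has a different limit, in which the PageRank parameter is random. PageRank with a random parameter was proposed as a modeling device by Constantine and Gleich \cite{CG}. Here it is forced by the block model, which also determines the distribution.

Any fixed number of steps can be handled by a branching process approximation. The difficulty is to control all steps together. On a bounded-degree giant component, the worst-case mixing time has order $\log^2n$ \cite{FR,BKW} and the mixing time from a typical node has order $\log n$ \cite{BLPS}. Neither fact gives a bound that is summable in $k$ uniformly in $n$. We prove that bounded functions on the giant component relax at rate $\exp(-ck^{1/3})$, with $c$ independent of $n$. The exponent $1/3$ is known for annealed return probabilities on infinite Galton--Watson trees, where the lower bound is due to Piau \cite{Piau} and the general upper bound to Heydenreich, M\"uller and Terveer \cite{HMT}. We use Piau's trapping argument for our lower bound. Our upper bound has to apply to a whole community in the finite graph, and we prove it separately, by counting forests.

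\section{Discriminant Functions for Sparse Block Models}

The node set $V$ is divided into blocks $V_1,\dots,V_C$ of sizes $\pi_in$, with $C$ and $\pi_i>0$ fixed. Each unordered pair of nodes, one in $V_i$ and one in $V_j$, is an edge independently with probability
\[
p_{ij}=d\kappa_{ij}/n .
\]
Here $\kappa$ is a fixed symmetric matrix with positive entries, scaled so that the largest eigenvalue of $(\kappa_{ij}\pi_j)$ is $1$. As in \cite{KUK} loops are allowed, and a loop adds one to the degree. We assume throughout that the $p_{ij}$ are bounded away from $1$ and that
\[
d=d(n)\to d_*\in(1,\infty].
\]
This covers dense graphs as well as bounded-degree graphs with a giant component. The blocks are grouped into two nonempty classes: the in-class $V_a$, of size $n_a$, and the out-class $V_b$, of size $n_b$.

Let $G$ be the graph, $A$ its adjacency matrix and $H$ its largest component. Write $\vol U=\sum_{v\in U}\deg v$. The random walk on $H$ has transition matrix $M_{uv}=A_{uv}/\deg u$ and stationary distribution $\rho(v)=\deg v/\vol H$. We write $\rho(\phi)$ for the mean of a function $\phi$ on $H$. Its norms $\|\phi\|_p$, its variance, and inner products are taken with respect to $\rho$.

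The letters $c$ and $B$ denote positive constants that depend only on $\kappa$, the $\pi_i$, $d_*$ and the upper bound on the $p_{ij}$. They may change from line to line. An event holds \emph{whp} if its probability tends to $1$. We write $X=O_P(x)$ if $X/x$ is bounded in probability as $n\to\infty$, and $X\asymp_Px$ if $x/X$ is too.

\subsection*{Geometric discriminant functions}

Given $G$, we draw $m=m(n)\ge1$ seeds $s_1,\dots,s_m$ independently from a distribution $\nu$ on $V_a\cap H$. This distribution is either \emph{uniform} or \emph{degree-weighted} (proportional to degree), and our results apply to both unless we say otherwise. The walk starts at a uniformly chosen seed. When $d\to\infty$, all but $o(n)$ nodes lie in $H$ whp, so one uniform seed is equivalent to the fixed seed of \cite{KUK}.

The geometric discriminant has weights $\hat w_k=n_a^{-1}\sum_{v\in V_a}r_k^v-n_b^{-1}\sum_{v\in V_b}r_k^v$. Put $f=\mathbf 1_{V_a}-(n_a/n_b)\mathbf 1_{V_b}$. We study the rescaled weights and their stationary value,
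\begin{equation}\label{eq:W}
W_k=n_a\hat w_k=\frac1m\sum_{i=1}^m(M^kf)(s_i),\qquad \bar W=\rho(f).
\end{equation}
The differences $W_k-\bar W$ are the rescaled weights of the centered features $r_k^v-\rho(v)$.

Two elementary facts, both checked in Appendix A.1, will be used repeatedly. First, with $h=\nu/\rho$, every function $\phi$ on $H$ satisfies
\begin{equation}\label{eq:seed}
\E\Big[\Big|\frac1m\sum_i\phi(s_i)\Big|\ \Big|\ G\Big]\le\nu(|\phi|)\le\|h\|_2\|\phi\|_2,\qquad\text{and}\qquad\|h\|_2=O_P(1).
\end{equation}
Second, suppose $d_*<\infty$. Consider the branching process whose root $o$ has type $i$ with probability $\pi_i$, and in which a node of type $i$ has $\mathrm{Poisson}(d_*\kappa_{ij}\pi_j)$ children of each type $j$. If $\Phi(v)$ is a bounded function of the block-labelled neighborhood of $v$ of a fixed radius, then for $\theta\in\{0,1\}$,
\begin{equation}\label{eq:local}
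\frac1n\sum_{v\in H}(\deg v)^\theta\,\Phi(v)\to\E\big[(\deg o)^\theta\,\Phi(o);\ \text{survival}\big]\quad\text{in probability}.
\end{equation}
The \emph{seeded tree} $\mathcal T$ is this process conditioned to survive and to have its root in the in-class. For degree-weighted seeds its law is also reweighted by $\deg o$. Let $X_k$ be the random walk on $\mathcal T$ from $o$, and let $|X_k|$ be its distance from $o$. By \eqref{eq:local}, for each fixed $k$,
\begin{equation}\label{eq:fixedk}
\nu(M^kf)\to\Psi_k:=\E f(X_k),\qquad
\bar W\to\bar\Psi:=\frac{\E[f(o)\deg o;\ \text{survival}]}{\E[\deg o;\ \text{survival}]}<1
\end{equation}
in probability. Given $G$, the variable $W_k$ has mean $\nu(M^kf)$ and variance $O(1/m)$. Hence $W_k\to\Psi_k$ in probability if $m\to\infty$.

\subsection{PageRank and Sparse SBMs: Two Identical Communities}

Our main result concerns the model of \cite[Proposition 1]{KUK}, and measures the error in the same norm.

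\begin{proposition}\label{p:two}
Consider two blocks of size $N=n/2$ with $p_{11}=p_{22}=\pin$ and $p_{12}=\pout$. Thus $d=N(\pin+\pout)$, and $\alpha=(\pin-\pout)/(\pin+\pout)\in(-1,1)$ is fixed. Let
\[
\Delta_K=\sum_{k=1}^K|N\hat w_k-\alpha^k|
\]
be the distance between the geometric discriminant and personalized PageRank.

(a) For any sequences $m\ge1$ and $K\ge2$, we have $\Delta_K\to0$ in probability if and only if
\[
d\to\infty\qquad\text{and}\qquad K=o(\sqrt{nd}).
\]

(b) If $d\to\infty$, then $\sum_{k=1}^\infty|W_k-\bar W-\alpha^k|=O_P(d^{-1/2})$. For a single seed and any sequence $K\ge1$,
\[
\Delta_K\asymp_P\frac1{\sqrt d}+\frac K{\sqrt{nd}} .
\]

(c) If $d_*<\infty$, then $\Psi_k=\E\,\alpha^{|X_k|}$. If also $m\to\infty$, then $\sum_{k=1}^\infty|W_k-\bar W-\Psi_k|\to0$ in probability, and $\sum_{k=1}^K|N\hat w_k-\Psi_k|\to0$ in probability if and only if $K=o(\sqrt n)$. For a single seed, $(W_k-\bar W)_{k\ge1}$ converges in distribution in $\ell^1$ to $(\E[f(X_k)\mid\mathcal T])_{k\ge1}$, which has mean $\Psi$.

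(d) If $d_*<\infty$, then $|\Psi_k|\le Be^{-ck^{1/3}}$ and $\Psi_{2k}\ge e^{-Bk^{1/3}}$ for all $k\ge1$. In particular $\Psi$ is not proportional to PageRank weights with any parameter. For degree-weighted seeds,
\[
\Psi_k=\int x^k\,\mu(dx),
\]
where $\mu$ is a probability measure with support $[-1,1]$, mean $\alpha$ and variance $\dfrac{1-\alpha^2}{d_*(1+q)}$. Here $q\in(0,1)$ solves $q=e^{-d_*(1-q)}$.
\end{proposition}

The proof rests on three lemmas, which are proved in Appendix A. The first and third hold for any number of blocks.

\begin{lemma}[Relaxation on the giant component]\label{l:relax}
Whp, for all $k\ge0$ and all $\phi:H\to\mathbb R$ simultaneously,
\[
\|M^k\phi-\rho(\phi)\|_2\le Be^{-ck^{1/3}}\|\phi\|_4 .
\]
\end{lemma}

\begin{lemma}[Stationary imbalance]\label{l:imb}
For two identical communities, $|\bar W|\asymp_P(nd)^{-1/2}$.
\end{lemma}

\begin{lemma}[The mixing measure]\label{l:mix}
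Suppose $d_*<\infty$ and the seeds are degree-weighted. There is a probability measure $\mu$ on $[-1,1]$ such that $\Psi_k-\bar\Psi=(1-\bar\Psi)\int x^k\mu(dx)$ for all $k\ge0$. For all integers $1\le j\le\ell$, it has an atom of mass at least $c^\ell$ at $\cos\frac{(2j-1)\pi}{2\ell}$.
\end{lemma}

Lemma \ref{l:relax} and \eqref{eq:seed} show that, for any number of blocks, whp for all $k$,
\begin{equation}\label{eq:tail}
|\nu(M^kf)-\bar W|\le\E\big[|W_k-\bar W|\ \big|\ G\big]\le B\|h\|_2\,e^{-ck^{1/3}} .
\end{equation}

\begin{proof}[Proof (of Proposition 1)]
In this model $f=1$ on $V_a$ and $f=-1$ on $V_b$, and $W_k=N\hat w_k$.

\emph{Part (b).} Let $g=Mf-\alpha f$. Then $|g|\le2$, and
\[
g(v)=\frac{\xi_v}{\deg v},\qquad \xi_v=\sum_uA_{vu}\big(f(u)-\alpha f(v)\big).
\]
The variable $\xi_v$ is a sum of independent bounded terms. Its mean is $f(v)N[\pin(1-\alpha)-\pout(1+\alpha)]=0$ and its variance has order $d$, so $\E\xi_v^4=O(d^2)$. Splitting according to whether $\deg v\ge d/2$, and using a Chernoff bound,
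\[
\E\big[g(v)^4\deg v;\ v\in H\big]\le 8d^{-3}\,\E\xi_v^4+8d\Pr(\deg v<d/2)=O(1/d).
\]
Since $\vol H\ge cnd$ whp (Appendix A.1), we obtain
\begin{equation}\label{eq:g}
\|g\|_4=O_P(d^{-1/2}).
\end{equation}
Telescoping, and using $\rho(g)=(1-\alpha)\bar W$, gives
\[
e_k:=M^kf-\alpha^kf-(1-\alpha^k)\bar W=\sum_{j=0}^{k-1}\alpha^{k-1-j}\big(M^jg-\rho(g)\big).
\]
By Lemma \ref{l:relax} and \eqref{eq:g},
\[
\sum_{k\ge1}\|e_k\|_2\le\frac1{1-|\alpha|}\sum_{j\ge0}\|M^jg-\rho(g)\|_2=O_P(d^{-1/2}).
\]
Every seed has $f(s_i)=1$, so $W_k-\bar W-\alpha^k=m^{-1}\sum_ie_k(s_i)-\alpha^k\bar W$. The first claim now follows from \eqref{eq:seed} and Lemma \ref{l:imb}. It implies that, for every sequence $K$,
\begin{equation}\label{eq:Delta}
\Delta_K=K|\bar W|+O_P(d^{-1/2}).
\end{equation}
With Lemma \ref{l:imb}, this is the upper bound on $\Delta_K$.

For a single seed $s$ we have $\Delta_K\ge|W_1-\alpha|=|\xi_s|/\deg s$. Whp $|V\setminus H|=o(n)$, and $\E|\deg v-d|\le\sqrt d$. So $\nu$ is within $o_P(1)$ of the uniform distribution on $V_a$ in total variation, and in finding the limit law of $\sqrt d\,\xi_s/\deg s$ we may treat $s$ as fixed. Then $\deg s/d\to1$ in probability, and $\xi_s$ divided by its standard deviation is asymptotically standard normal. Hence $d^{-1/2}=O_P(\Delta_K)$. By \eqref{eq:Delta} we then also have $K|\bar W|=O_P(\Delta_K)$, and Lemma \ref{l:imb} completes the lower bound.

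\emph{Part (c).} The branching process can be generated by growing a $\mathrm{Poisson}(d_*)$ tree and then placing independent signs of mean $\alpha$ on its edges. The value of $f$ at a node is $f(o)$ times the product of the signs on the path from $o$. Survival, degree weighting and the walk depend only on the unlabelled tree, so $\Psi_k=\E\,\alpha^{|X_k|}$. By symmetry $\bar\Psi=0$.

Since $\|h\|_2=O_P(1)$, letting $n\to\infty$ in \eqref{eq:tail} gives $|\Psi_k|\le Be^{-ck^{1/3}}$. By \eqref{eq:tail} and Markov's inequality, for every $\delta>0$,
\begin{equation}\label{eq:tight}
\lim_{R\to\infty}\limsup_{n\to\infty}\Pr\Big(\sum_{k>R}|W_k-\bar W|>\delta\Big)=0 .
\end{equation}
Convergence of each finite set of coordinates therefore implies convergence in $\ell^1$. For $m\to\infty$, the coordinates converge by \eqref{eq:fixedk}. For one seed, $(W_1,\dots,W_R)$ is a function of the seed's neighborhood of radius $R$, whose law converges to that of the root's neighborhood in $\mathcal T$ by \eqref{eq:local}. Finally, for $m\to\infty$ we get $\sum_{k\le K}|W_k-\Psi_k|=K|\bar W|+o_P(1)$, and Lemma \ref{l:imb} gives the condition on $K$.

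\emph{Part (a).} If $d\to\infty$, use \eqref{eq:Delta} and Lemma \ref{l:imb}. If $d_*<\infty$, then for any $m$,
\begin{equation}\label{eq:second}
\E W_2\to\Psi_2=\alpha^2+(1-\alpha^2)\Pr(X_2=o)>\alpha^2 .
\end{equation}
As $|W_2|\le1$, it cannot converge to $\alpha^2$ in probability.

\emph{Part (d).} The upper bound was proved in (c). Since $|X_{2k}|$ is even, $\Psi_{2k}\ge\Pr(X_{2k}=o)$. With probability at least $c^\ell$, each of the generations $1,\dots,\ell$ of $\mathcal T$ has exactly one node. On this event, until it reaches $\ell$, the distance $|X_k|$ moves as the absolute value of a simple random walk on $\mathbb Z$. The probability that this walk is at $0$ at time $2k$ without having visited $\pm\ell$ is
\[
\frac1\ell\sum_{j=1}^{\ell}\cos^{2k}\frac{(2j-1)\pi}{2\ell}\ge\frac1\ell\cos^{2k}\frac\pi{2\ell}.
\]
Taking $\ell=\lceil k^{1/3}\rceil+1$ gives the lower bound.

For degree-weighted seeds, Lemma \ref{l:mix} provides $\mu$, and its atoms are dense in $[-1,1]$. Its mean is $\Psi_1=\alpha$. Under degree weighting, the two sides of the edge $\{o,X_1\}$ are independent $\mathrm{Poisson}(d_*)$ trees, conditioned on at least one being infinite. Each is finite with probability $q$ before the conditioning. With $Z\sim\mathrm{Poisson}(d_*)$,
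\[
\Pr(X_2=o)=\frac{\E\frac1{1+Z}-q\,\E\frac{q^Z}{1+Z}}{1-q^2}
=\frac{(1-e^{-d_*})-(q-e^{-d_*})}{d_*(1-q^2)}=\frac1{d_*(1+q)} .
\]
The variance $\Psi_2-\alpha^2$ follows from \eqref{eq:second}.
\end{proof}

The proposition strengthens \cite{KUK} even for dense graphs: it allows $K=o(n)$ in place of fixed $K$, and gives the exact error order $n^{-1/2}+K/n$. The restriction on $K$ comes entirely from the small difference between the volumes of the two communities. It disappears when the features are centered.

At bounded degree, part (d) says that for degree-weighted seeds the limiting score is
\[
\sum_{k\ge1}\Psi_kr_k^v=\int\Big(\sum_{k\ge1}x^kr_k^v\Big)\mu(dx),
\]
an average of personalized PageRank scores. The interchange is valid because $\sum_k\Psi_{2k}<\infty$. The parameter found in \cite{KUK} survives as the mean of $\mu$, and $\mu$ concentrates around it as $d_*$ grows.

The departure from PageRank is caused by backtracking. Draw $m\to\infty$ seeds uniformly from all of $V_a$, and use a non-backtracking walk that is discarded when it has no move. On the limiting tree this walk steps to a uniform child, which exists with probability $1-e^{-d_*}$ independently at each step. For each fixed $k$, local convergence then gives the weight $(\alpha(1-e^{-d_*}))^k$. These are PageRank weights again, with a corrected parameter.

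\subsection{PageRank and Sparse SBMs: $C$ Blocks}

We now allow arbitrary block sizes and expected degrees. For $d_*<\infty$ the limits $\Psi_k$ and $\bar\Psi$ are given by \eqref{eq:fixedk}. For $d_*=\infty$ the tree is replaced by the Markov chain on blocks with transition matrix
\[
Q_{ij}=\kappa_{ij}\pi_j/\beta_i,\qquad\beta_i=\sum_j\kappa_{ij}\pi_j .
\]
It is reversible, with stationary distribution proportional to $\pi_i\beta_i$. Start it in an in-class block $i$ chosen with probability proportional to $\pi_i$ for uniform seeds, or to $\pi_i\beta_i$ for degree-weighted seeds. Regarding $f$ as a function on blocks, let $\Psi_k$ be its mean after $k$ steps and $\bar\Psi$ its stationary mean. (The recurrence in \cite[Proposition 2]{KUK} is written for normalized walk counts. It agrees with this chain when all expected degrees are equal.)

\begin{proposition}\label{p:many}
Consider a block model with $C$ blocks and $d\to d_*\in(1,\infty]$, and let $m\to\infty$.

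(a) In probability, $\bar W\to\bar\Psi$ and $\sum_{k=1}^\infty|(W_k-\bar W)-(\Psi_k-\bar\Psi)|\to0$. If all expected degrees are equal, then $\bar\Psi=0$.

\smallskip
\noindent For degree-weighted seeds the following also hold.

(b) There is a probability measure $\mu$ with $\Psi_k-\bar\Psi=(1-\bar\Psi)\int x^k\mu(dx)$. If $d_*=\infty$, it is supported on at most $C-1$ points of $(-1,1)$. If $d_*<\infty$, its support is $[-1,1]$ and $\Psi_{2k}-\bar\Psi=\exp(-\Theta(k^{1/3}))$ as $k\to\infty$.

(c) The sequence $(\Psi_k-\bar\Psi)_{k\ge1}$ is a nonzero multiple of $(\alpha^k)_{k\ge1}$ for some $\alpha\ne0$ if and only if $d_*=\infty$ and $Q(f-\bar\Psi)$ is a nonzero eigenvector of $Q$. In that case $\alpha$ is its eigenvalue. Otherwise, proportionality already fails on the steps $k=2,3,4$.

(d) The sequence $(\Psi_k-\bar\Psi)_{k\ge1}$ is never a nonzero multiple of heat kernel weights.
\end{proposition}

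The proof is in Appendix B. For $C$ identical blocks, $Qf=\alpha f$ with $\alpha=(\pin-\pout)/(\pin+(C-1)\pout)$. The parameter of \cite[Proposition 2(c)]{KUK} therefore remains correct whenever $d\to\infty$. Part (d) bears on the question in \cite{KUK} of whether another graph model makes the heat kernel optimal. For the centered geometric discriminant with degree-weighted seeds, none of these block models does.

\section{Discussion}

Personalized PageRank is the geometric discriminant for two identical communities exactly when the average degree diverges. At bounded degree the walk can linger on long paths near its seed. Long walks then separate the centroids by far more than any geometric sequence predicts, and a whole distribution of PageRank parameters takes the place of one.

Like the theorem they extend, our results describe the direction that separates the centroids, and make no claim that this direction minimizes classification error. They concern undirected graphs with a fixed matrix $\kappa$. It would be useful to have the covariance-adjusted discriminants of \cite{KUK} at bounded degree, to allow $\alpha$ to approach $1$ with $n$, and to learn whether mixtures fitted to observed networks improve on a single PageRank in practice.

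\appendix

\section{Proofs of the Lemmas}

Let $\kappa_-$ and $\kappa_+$ be the smallest and largest entries of $\kappa$. Write $p_{uv}$, or $p_e$, for the probability of the edge $e=\{u,v\}$, and let $\lambda_v=\sum_up_{uv}\in[\kappa_-d,\kappa_+d]$. The set of edges with exactly one end in $U$ is $\partial U$.

\subsection{The giant component and the seeds}

For $d_*<\infty$ we use three published facts, none of which is affected by loops. Let $\zeta$ be the survival probability of the branching process.
\begin{itemize}
\item[(F1)] We have $\zeta>0$ and $|H|=(\zeta+o_P(1))n$, and the second largest component has $o_P(n)$ nodes \cite[Section 3.1]{BJR}.
\item[(F2)] For each $\gamma>0$ there is $\delta>0$ such that, whp, every graph obtained from $G$ by deleting at most $\delta n$ edges has a component with at least $(\zeta-\gamma)n$ nodes \cite[Theorem 3.9]{BJR}.
\item[(F3)] For each fixed radius, the empirical distribution of block-labelled neighborhoods in $G$ converges in probability to the law of the root's neighborhood in the branching process \cite[Chapter 3]{vdH}.
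\end{itemize}
To deduce \eqref{eq:local}, replace the condition $v\in H$ by the local condition that the component of $v$ has at least $R$ nodes. By (F1) and (F3), this affects a limiting fraction of nodes that tends to $0$ as $R\to\infty$. The factor $\deg v$ can be truncated because degrees have bounded second moments.

For $d_*=\infty$ put $\zeta=1$ and $\varepsilon=e^{-\kappa_-d/32}$. If $|U|=s\le n/2$, then $\E|\partial U|\ge\kappa_-ds/2$, and the expected number of edges meeting $U$ is at most $\kappa_+ds$. By Chernoff bounds,
\begin{equation}\label{eq:big}
|\partial U|\ge\kappa_-ds/4\qquad\text{and}\qquad\vol U\le4\kappa_+ds
\end{equation}
except with probability $2e^{-\kappa_-ds/16}$. For $s>\varepsilon n$ there are at most $e^{s(1+\kappa_-d/32)}$ sets of size $s$. So whp \eqref{eq:big} holds for all $U$ with $\varepsilon n<|U|\le n/2$. No union of components then has size in this range, which forces $|H|\ge(1-\varepsilon)n$. A Chernoff bound and a union bound over $2^n$ sets also show that whp
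\begin{equation}\label{eq:span}
\text{every set of at least $n/4$ nodes spans at least $cnd$ edges.}
\end{equation}

In both regimes it follows that $cnd\le\vol H\le Bnd$ and $|H\cap V_a|\ge cn$ whp. We also have $\rho(V_a)\ge c$ whp, by \eqref{eq:local} when $d_*<\infty$ and by $\E|\deg v-\lambda_v|\le\sqrt{\lambda_v}$ when $d_*=\infty$.

The inequalities in \eqref{eq:seed} are the triangle and Cauchy--Schwarz inequalities. For degree-weighted seeds $\|h\|_2^2=1/\rho(V_a)$. For uniform seeds
\[
\|h\|_2^2=\frac{\vol H}{|H\cap V_a|^2}\sum_{v\in H\cap V_a}\frac1{\deg v}=O_P(1),
\]
since $\E[1/\deg v;\ \deg v\ge1]\le2/\lambda_v+\Pr(\deg v<\lambda_v/2)=O(1/d)$.

Finally, fix a constant $d_0\in(1,d_*)$. For large $n$ we can write $G=G_1\cup G_2$ with $G_1$ and $G_2$ independent. The graph $G_1$ is the block model with $d$ replaced by $d_0$, and the edge probabilities of $G_2$ lie between $cd/n$ and $p_e$. Facts (F1)--(F3) apply to $G_1$, with survival probability $\zeta_1>0$ and giant component $H_1$.

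\subsection{Proof of Lemma \ref{l:relax}}

We first show that the following two properties hold whp.
\begin{itemize}
\item[(I)] Every nonempty $U\subset H$ with $\rho(U)\le1/2$ satisfies
\begin{equation}\label{eq:iso}
\frac{|\partial U|}{\vol H}\ge\frac{c\,\rho(U)}{\log(e/\rho(U))}.
\end{equation}
\item[(II)] In every partition of $H$ into two parts, at least $c\vol H$ edges have both ends in the same part.
\end{itemize}
Property (I) controls the spectrum of $M$ near $1$. Its proof extends the spanning tree counts used for connected sets in \cite{FR} to arbitrary sets in a block model. Property (II) controls the spectrum near $-1$, in the spirit of \cite{Tre}. We then obtain decay through a weak Poincar\'e inequality, a method of R\"ockner and Wang \cite{RW}.

\paragraph{Step 1: a weighted count of trees.}
Let $y$ be a positive eigenvector of $(\kappa_{ij}\pi_j)$ with eigenvalue $1$. As a function on nodes it satisfies $\sum_vp_{uv}y_v=dy_u$. Since $d_0>1$, we can scale $y$ down so that $e^{-d_0y_i}<1-y_i$ for all $i$. Then there is $z>1$ such that, for all sufficiently small $\eta>0$ and all $i$,
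\[
y_i>2\eta\kappa_+\qquad\text{and}\qquad z\,e^{-d_0(y_i-2\eta\kappa_+)}\le1-y_i .
\]
Fix such an $\eta<1/2$ that also satisfies $2\eta(1+\log(1/\eta))\le\frac12\log z$.

Give a tree $\tau$ on a subset of $V$ the weight $\prod_{e\in\tau}p_e\prod_{v\in\tau}ze^{-(1-2\eta)\lambda_v}$. We claim that if $d\ge d_0$, then for each node $u$,
\begin{equation}\label{eq:trees}
\text{the trees containing $u$ have total weight at most $1-y_u\le1$.}
\end{equation}
Let $t_u^{(j)}$ be the total weight of trees rooted at $u$ with height less than $j$, so that $t_u^{(0)}=0$. Suppose $t_v^{(j)}\le1-y_v$ for all $v$. Decomposing a tree at its root, and dropping the requirement that the subtrees be disjoint,
\[
t_u^{(j+1)}\le ze^{-(1-2\eta)\lambda_u}\prod_v\big(1+p_{uv}t_v^{(j)}\big)
\le ze^{2\eta\lambda_u-dy_u}\le ze^{-d(y_u-2\eta\kappa_+)}\le1-y_u .
\]
This proves \eqref{eq:trees} by induction.

\paragraph{Step 2: small sets.}
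Fix a constant $0<\varepsilon_0<\zeta/4$ with $\kappa_+\varepsilon_0\le\eta\kappa_-$. If $d_*<\infty$, require also that $e^3\kappa_+^2d_*^2\varepsilon_0\le1$, and set $\varepsilon=\varepsilon_0$. If $d_*=\infty$, keep $\varepsilon=e^{-\kappa_-d/32}$, which is eventually below $\varepsilon_0$. Call a nonempty set \emph{small} if it has at most $\varepsilon n$ nodes. Whp $H$ is not small.

If $|U|=s\le\varepsilon_0n$, then
\begin{equation}\label{eq:mean}
\E|\partial U|\ge\sum_{v\in U}(\lambda_v-\kappa_+d\varepsilon_0)\ge(1-\eta)\sum_{v\in U}\lambda_v .
\end{equation}
Since $\E\,\eta^{|\partial U|}\le e^{-(1-\eta)\E|\partial U|}$, Markov's inequality gives
\begin{equation}\label{eq:few}
\Pr(|\partial U|\le\eta s)\le\eta^{-\eta s}\prod_{v\in U}e^{-(1-2\eta)\lambda_v}.
\end{equation}

Put $b=\eta s/\log(en/s)$. Suppose a small set $U\subsetneq H$ of size $s$ has $|\partial U|\le b$. Because $H$ is connected, every component of the subgraph induced on $U$ meets $\partial U$. Hence $b\ge1$, and $U$ has a spanning forest in $G$ with at most $b$ trees. We take a union bound over such forests, choosing a root in each tree. The edges of the forest are independent of $\partial U$. By \eqref{eq:trees} and \eqref{eq:few}, the probability that such a set exists is at most
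\[
\eta^{-\eta s}z^{-s}\sum_{t\le b}\binom nt\le\eta^{-\eta s}z^{-s}(en/b)^b\le z^{-s/2}.
\]
The last step uses $b\log(en/b)\le\eta s(2+\log(1/\eta))$ and the choice of $\eta$. The smallest $s$ with $b\ge1$ tends to infinity with $n$, so these bounds sum to $o(1)$. Thus whp every small $U\subset H$ has
\begin{equation}\label{eq:smallcut}
|\partial U|>\frac{\eta|U|}{\log(en/|U|)} .
\end{equation}

To pass from sizes to volumes, note that the probability that some $s$ nodes span at least $2s$ edges other than loops is at most
\[
\binom ns\binom{\binom s2}{2s}\Big(\frac{\kappa_+d}n\Big)^{2s}\le\Big(\frac{e^3\kappa_+^2d^2s}{16n}\Big)^s .
\]
For large $n$ and $s\le\varepsilon n$ this is at most $2^{-s}$. Small sets exist only when $d=O(\log n)$, and then the bound tends to $0$ for each fixed $s$. So the sum over $1\le s\le\varepsilon n$ is $o(1)$. Counting loops as well, whp every small set has $\vol U\le5|U|+|\partial U|$.

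Now let $U\subset H$ be small. If $|\partial U|\ge|U|$, then $\vol U\le6|\partial U|$, which gives \eqref{eq:iso}. Otherwise $\vol U\le6|U|$. Then $\rho(U)\le B|U|/n$, so $\log(en/|U|)\le B\log(e/\rho(U))$, and \eqref{eq:iso} follows from \eqref{eq:smallcut}. Thus \eqref{eq:iso} holds for all small subsets of $H$.

\paragraph{Step 3: property (I).}
Let $0<\rho(U)\le1/2$, and let $U'$ be whichever of $U$ and $H\setminus U$ has fewer nodes. Then $\partial U'=\partial U$ and $\rho(U')\ge\rho(U)$. Since $x/\log(e/x)$ is increasing on $(0,1]$, it suffices to prove \eqref{eq:iso} for $U'$. By Step 2 we may assume $|U'|>\varepsilon n$. If $d_*=\infty$, apply \eqref{eq:big}. If $d_*<\infty$, then by (F1), deleting $\partial U'$ leaves no component with as many as $(\zeta-\varepsilon_0/2)n$ nodes. By (F2), $|\partial U'|>\delta n\ge c\vol H$.

\paragraph{Step 4: property (II).}
If $d_*=\infty$, one part has at least $n/4$ nodes, and \eqref{eq:span} applies. If $d_*<\infty$, we use $G=G_1\cup G_2$ in a sprinkling argument of the kind found in \cite{LM}.

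Let $\delta>0$ be small. Suppose that for some partition of $H$, the set $F$ of edges inside the parts has size at most $\delta n$. Let $F_1=F\cap E(G_1)$. By (F2), the largest component of $G_1-F_1$ has at least $\zeta_1n/2$ nodes. It therefore lies in $H$, and the partition colors it properly with two colors. A connected graph has at most one pair of color classes. So the larger class $J$ is determined by $G_1$ and $F_1$, with ties broken by a fixed rule. We have $|J|\ge\zeta_1n/4$, and every edge of $G_2$ inside $J$ belongs to $F$.

Condition on $G_1$. A given set of at least $\zeta_1n/4$ nodes spans at least $c_1n$ edges of $G_2$ except with probability $e^{-c_1n}$, where $c_1>0$ does not depend on $\delta$. Whp $G_1$ has $O(n)$ edges, so there are at most $\exp(O(\delta\log(1/\delta))n)$ choices of $F_1$. For a sufficiently small $\delta<c_1$, a union bound shows that whp no such partition exists.

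\paragraph{Step 5: weak Poincar\'e inequalities.}
From now on we assume (I) and (II), and no further randomness is involved. Define
\[
\cE_\pm(\phi)=\langle\phi,(I\pm M)\phi\rangle=\frac1{2\vol H}\sum_{u,v\in H}A_{uv}\big(\phi(u)\pm\phi(v)\big)^2\le2\|\phi\|_2^2 .
\]
Fix $r\in(0,1]$ and put $L=\log(e/r)$. We show that every $\phi$ with $\|\phi\|_\infty\le1$ satisfies
\begin{equation}\label{eq:wp}
\Var\phi\le BL^2\cE_-(\phi)+Br\qquad\text{and}\qquad\|\phi\|_2^2\le BL^2\cE_+(\phi)+Br .
\end{equation}

By (I), any set with $\rho(U)\le1/2$ has $\rho(U)\le r+BL|\partial U|/\vol H$. Let $0\le\psi\le2$ be supported on a set of measure at most $1/2$. Apply this inequality to $\{\psi^2>t\}$ and integrate over $t\in[0,4]$. By Cauchy--Schwarz,
\[
\|\psi\|_2^2\le4r+\frac{BL}{2\vol H}\sum_{u,v}A_{uv}|\psi(u)^2-\psi(v)^2|\le4r+BL\sqrt{2\cE_-(\psi)}\,\|\psi\|_2 .
\]
Hence $\|\psi\|_2^2\le8r+BL^2\cE_-(\psi)$. Subtract a median from $\phi$, and apply this to the positive and negative parts. Their squared norms sum to at least $\Var\phi$, and their values of $\cE_-$ sum to at most $\cE_-(\phi)$. This proves the first inequality in \eqref{eq:wp}.

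For the second, write $\phi=\chi|\phi|$ with $\chi=\pm1$, and let $a=\rho(|\phi|)$. Since $\cE_-(|\phi|)\le\cE_+(\phi)$, the first inequality gives
\[
\|\phi-a\chi\|_2^2=\Var|\phi|\le BL^2\cE_+(\phi)+Br .
\]
By (II), $\cE_+(\chi)\ge c$. Therefore
\[
ca^2\le\cE_+(a\chi)\le2\cE_+(\phi)+2\cE_+(\phi-a\chi)\le2\cE_+(\phi)+4\Var|\phi| .
\]
As $\|\phi\|_2^2=a^2+\Var|\phi|$, the second inequality follows.

\paragraph{Step 6: decay.}
Let $\rho(\phi)=0$ and $\|\phi\|_\infty\le1$. Write $\phi=\phi_++\phi_-$ with $\phi_\pm=(I\pm M)\phi/2$. Both functions are bounded by $1$ and have mean zero. The operator $M$ is self-adjoint with spectrum in $[-1,1]$, and on this interval $(1\mp x)(1\pm x)^2/4\le1-x^2$. So $\cE_-(\phi_+)$ and $\cE_+(\phi_-)$ are both at most $\|\phi\|_2^2-\|M\phi\|_2^2$. Applying the two inequalities in \eqref{eq:wp} to $\phi_+$ and $\phi_-$ respectively, we get, with $B\ge1$,
\[
\|\phi\|_2^2\le BL^2\big(\|\phi\|_2^2-\|M\phi\|_2^2\big)+Br .
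\]
The same holds with $M^j\phi$ in place of $\phi$. So $u_j=\|M^j\phi\|_2^2$ satisfies
\[
u_{j+1}-Br\le\Big(1-\frac1{BL^2}\Big)(u_j-Br),\qquad\text{whence}\qquad u_k\le Br+e^{-k/(BL^2)} .
\]
Choosing $r=e^{-k^{1/3}}$ gives $\|M^k\phi\|_2\le Be^{-2ck^{1/3}}$ for some $c>0$.

Finally let $\|\phi\|_4=1$, and split $\phi$ according to whether $|\phi|\le R$. The part where $|\phi|>R$ has $2$-norm at most $1/R$, and the map $\phi\mapsto M^k\phi-\rho(\phi)$ does not increase this norm. The other part is bounded by $2R$ after centering. Thus $\|M^k\phi-\rho(\phi)\|_2\le2BRe^{-2ck^{1/3}}+1/R$. Take $R=e^{ck^{1/3}}$. \qed

\subsection{Proof of Lemma \ref{l:imb}}

Let $Y$ be the sum of $f(v)\deg v$ over all nodes in components with more than $\varepsilon_0n$ nodes. Whp $H$ is the only such component, and then $\bar W=Y/\vol H$. It suffices to show that $|Y|\asymp_P\sqrt{nd}$.

Exchanging the two blocks shows that $\E Y=0$. Let $Z_u$ be the size of the component of $u$ if this is at most $\varepsilon_0n$, and $0$ otherwise. A component has a spanning tree and an empty boundary, and $\Pr(\partial U=\emptyset)\le e^{-\E|\partial U|}$. So \eqref{eq:trees} and \eqref{eq:mean} give $\Pr(Z_u=s)\le z^{-s}$, and hence $\E Z_u^4\le B$.

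A component with $s$ nodes has volume at most $s^2$. For $e=\{u,v\}$ we therefore have
\[
|Y(G+e)-Y(G-e)|\le2+Z_u(G-e)^2+Z_v(G-e)^2 .
\]
The graph $G-e$ has the law of $G$ given that $e$ is absent, so $(1-p_e)\E Z_u(G-e)^4\le B$. The Efron--Stein inequality now yields
\[
\E Y^2\le\sum_ep_e(1-p_e)\,\E\big[(Y(G+e)-Y(G-e))^2\big]\le B\sum_ep_e\le Bnd .
\]

For the lower bound use $G=G_1\cup G_2$. Let $D$ be the set of pairs of distinct nodes in $H_1\cap V_a$ that are not edges of $G_1$. Whp $|D|\ge cn^2$. Condition on $G_1$, and on $G_2$ outside $D$. An edge in $D$ joins two nodes that are already connected in $H_1$, so it does not change the node set of any component. Whp the conditioning places $H_1$ in a component with more than $\varepsilon_0n$ nodes, because $H_1\subset H$ whp. Then $Y$ equals a constant plus twice a binomial variable whose variance is at least $cnd$. Such a variable takes each value with probability $O((nd)^{-1/2})$. Hence $\Pr(|Y|\le t\sqrt{nd})\le Bt+o(1)$ for every $t>0$. \qed

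\subsection{Proof of Lemma \ref{l:mix}}

Let $\psi=\mathbf 1_{V_a}-\rho(V_a)$ on $H$, and let $\mu_n$ be the spectral measure of $M$ at the unit vector $\psi/\|\psi\|_2$. For degree-weighted seeds, both $h-1$ and $f-\bar W$ are multiples of $\psi$. So $\nu(M^kf)-\bar W=\langle h-1,M^k(f-\bar W)\rangle$ is proportional to the $k$th moment of $\mu_n$. Setting $k=0$ identifies the factor:
\begin{equation}\label{eq:spec}
\nu(M^kf)-\bar W=(1-\bar W)\int x^k\mu_n(dx).
\end{equation}
By \eqref{eq:fixedk}, every moment of $\mu_n$ converges in probability to a constant. Since $[-1,1]$ is compact, $\mu_n$ converges weakly in probability to a probability measure $\mu$ with the required moments.

The atoms come from eigenvectors supported on pairs of identical pendant subgraphs, a device familiar from quantum percolation \cite{CCFST}. Call a node $x\in H$ of degree $3$ a \emph{fork} if two pendant paths $u_0,\dots,u_{\ell-1}$ and $u'_0,\dots,u'_{\ell-1}$ hang from it, with the following labels. The leaf $u_0$ is in $V_a$. The other $2\ell-1$ path nodes, including the leaf $u'_0$, are in $V_b$. Choose one such pair of paths for each fork. Paths of different forks are disjoint.

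All entries of $\kappa$ are positive. So with probability at least $c^\ell$, the root of the branching process has two such paths and a third child with infinitely many descendants, and no other children. By \eqref{eq:local}, after decreasing $c$, there are whp at least $c^\ell n$ forks.

Let $\omega=(2j-1)\pi/(2\ell)$. For a fork define $\phi(u_i)=\cos(i\omega)$ and $\phi(u_i')=-\cos(i\omega)$, with $\phi=0$ elsewhere. Then $M\phi=(\cos\omega)\phi$. On the paths this follows from the addition formula for cosines and $\cos(\ell\omega)=0$. At the fork the two contributions cancel. Moreover
\[
\rho(\phi)=0,\qquad\langle\phi,\psi\rangle=\frac1{\vol H},\qquad\|\phi\|_2^2\le\frac{4\ell}{\vol H}.
\]
Eigenvectors from different forks are orthogonal, and $\|\psi\|_2\le1$. So whp
\[
\mu_n(\{\cos\omega\})\ge\sum_{\text{forks}}\frac{\langle\phi,\psi\rangle^2}{\|\phi\|_2^2}\ge\frac{c^\ell n}{4\ell\vol H}\ge\frac{c^\ell}{B\ell}.
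\]
A single point is a closed set, so this lower bound passes to the weak limit $\mu$. Decreasing $c$ absorbs the factor $B\ell$. \qed

\section{Proof for the $C$-Block Case}

\begin{proof}[Proof (of Proposition 2)]
\emph{Part (a).} We first check that $\nu(M^kf)\to\Psi_k$ and $\bar W\to\bar\Psi$ in probability. For $d_*<\infty$ this is \eqref{eq:fixedk}.

Let $d_*=\infty$. Since $|V\setminus H|=o(n)$ whp and $\E|\deg v-\lambda_v|\le\sqrt{\lambda_v}$, the block masses $\nu(V_i)$ and $\rho(V_i)$ converge to the initial and stationary distributions of the block chain. If $\phi$ is a fixed function on blocks, then
\[
(M\phi-Q\phi)(v)=\frac1{\deg v}\sum_uA_{vu}\big(\phi(u)-(Q\phi)(v)\big),
\]
and the sum has mean zero. The proof of \eqref{eq:g}, with $\lambda_v$ in place of $d$, gives $\|M\phi-Q\phi\|_4=O_P(d^{-1/2})$. Now
\[
M^kf-Q^kf=\sum_{j=0}^{k-1}M^j(M-Q)Q^{k-1-j}f ,
\]
so $\|M^kf-Q^kf\|_2\to0$ in probability for fixed $k$. By \eqref{eq:seed}, $\nu(M^kf)\to\Psi_k$.

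In either regime, $m\to\infty$ then gives $W_k\to\Psi_k$. The bound \eqref{eq:tail} yields both \eqref{eq:tight} and $|\Psi_k-\bar\Psi|\le Be^{-ck^{1/3}}$, and convergence in $\ell^1$ follows.

Suppose all expected degrees are equal. Then the block chain has stationary distribution $(\pi_i)$, and the unlabelled branching process is independent of the type of its root. In both regimes $\bar\Psi=\sum_i\pi_if(i)=0$.

\emph{Part (b).} For $d_*=\infty$, the derivation of \eqref{eq:spec} applies to the reversible chain $Q$. It shows that $\mu$ is the spectral measure of $Q$ at the normalized vector $f-\bar\Psi$. This vector is orthogonal to the constants and $Q$ has positive entries. So $\mu$ is carried by the other $C-1$ eigenvalues, which lie in $(-1,1)$.

For $d_*<\infty$, Lemma \ref{l:mix} gives the measure and its support. It also gives $\int x^{2k}\mu(dx)\ge c^\ell\cos^{2k}(\pi/2\ell)$, which is at least $e^{-Bk^{1/3}}$ for $\ell=\lceil k^{1/3}\rceil+1$. The matching upper bound was proved in (a).

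\emph{Part (c).} Write $a_k=\int x^k\mu(dx)$, and note that $1-\bar\Psi>0$. Suppose $a_k=\gamma\alpha^k$ for $k=2,3,4$, with $\gamma,\alpha\ne0$. Then
\[
\int x^2(x-\alpha)^2\mu(dx)=a_4-2\alpha a_3+\alpha^2a_2=0 .
\]
So $\mu$ is carried by $\{0,\alpha\}$, and $\mu(\{\alpha\})>0$ because $a_2\ne0$. Conversely, any such measure has $a_k=\mu(\{\alpha\})\alpha^k$ for all $k\ge1$.

By (b), this cannot happen when $d_*<\infty$. When $d_*=\infty$, it says that $f-\bar\Psi$ is the sum of a vector in the kernel of $Q$ and a nonzero eigenvector with eigenvalue $\alpha\neq0$. Since $Q$ is diagonalizable, this holds exactly when $Q(f-\bar\Psi)$ is a nonzero eigenvector of $Q$. Its eigenvalue is then automatically nonzero, and equals $\alpha$.

\emph{Part (d).} By Cauchy--Schwarz, $a_3^2\le a_2a_4$. Every nonzero multiple of $t^k/k!$ with $t>0$ violates this inequality, since $t^6/36>t^6/48$.
\end{proof}

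\begin{thebibliography}{99}
\bibitem{AKL} K. Avrachenkov, A. Kadavankandy and N. Litvak. Mean field analysis of personalized PageRank with implications for local graph clustering. \emph{J. Stat. Phys.} 173, 2018.
\bibitem{BDO} S. Banerjee, P. Deka and M. Olvera-Cravioto. PageRank Nibble on the sparse directed stochastic block model. arXiv:2303.06699, 2023.
\bibitem{BKW} I. Benjamini, G. Kozma and N. Wormald. The mixing time of the giant component of a random graph. \emph{Random Structures Algorithms} 45, 2014.
\bibitem{BLPS} N. Berestycki, E. Lubetzky, Y. Peres and A. Sly. Random walks on the random graph. \emph{Ann. Probab.} 46, 2018.
\bibitem{BJR} B. Bollob\'as, S. Janson and O. Riordan. The phase transition in inhomogeneous random graphs. \emph{Random Structures Algorithms} 31, 2007.
\bibitem{CCFST} J. T. Chayes, L. Chayes, J. R. Franz, J. P. Sethna and S. A. Trugman. On the density of states for the quantum percolation problem. \emph{J. Phys. A} 19, 1986.
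\bibitem{CZR} F. Chen, Y. Zhang and K. Rohe. Targeted sampling from massive block model graphs with personalized PageRank. \emph{J. R. Stat. Soc. B} 82, 2020.
\bibitem{CG} P. G. Constantine and D. F. Gleich. Random alpha PageRank. \emph{Internet Math.} 6, 2009.
\bibitem{FR} N. Fountoulakis and B. Reed. The evolution of the mixing rate of a simple random walk on the giant component of a random graph. \emph{Random Structures Algorithms} 33, 2008.
\bibitem{Gha} S. Ghandali. Slow beats fast at the Kesten--Stigum threshold: minimax, Fisher-information and belief-propagation characterizations of the information-computation gap in sparse stochastic block models. arXiv:2610.08872, 2026.
\bibitem{HMT} M. Heydenreich, P. M\"uller and S. Terveer. Return probability on Bienaym\'e--Galton--Watson trees and spectral asymptotics of sparse Erd\H{o}s--R\'enyi random graphs. arXiv:2603.00344, 2026.
\bibitem{vdH} R. van der Hofstad. \emph{Random Graphs and Complex Networks}, Volume 2. Cambridge University Press, 2024.
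\bibitem{KUK} I. Kloumann, J. Ugander and J. Kleinberg. Block models and personalized PageRank. arXiv:1607.03483, 2016; \emph{Proc. Natl. Acad. Sci. USA} 114, 2017.
\bibitem{LCM} P. Li, E. Chien and O. Milenkovic. Optimizing generalized PageRank methods for seed-expansion community detection. \emph{NeurIPS}, 2019.
\bibitem{LM} M. J. Luczak and C. McDiarmid. Bisecting sparse random graphs. \emph{Random Structures Algorithms} 18, 2001.
\bibitem{Piau} D. Piau. Th\'eor\`eme central limite fonctionnel pour une marche au hasard en environnement al\'eatoire. \emph{Ann. Probab.} 26, 1998.
\bibitem{RW} M. R\"ockner and F.-Y. Wang. Weak Poincar\'e inequalities and $L^2$-convergence rates of Markov semigroups. \emph{J. Funct. Anal.} 185, 2001.
\bibitem{Tre} L. Trevisan. Max cut and the smallest eigenvalue. \emph{SIAM J. Comput.} 41, 2012.
\end{thebibliography}

\end{document}
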